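\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\title{A sharp modular stability condition for the Kuramoto-type model with lossy couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of synchronized states in the first-order Kuramoto-type model with lossy couplings. A standard sufficient condition asks that, on every line, the phase difference and the phase shift caused by the losses add up to less than $\pi/2$. We replace single lines by subnetworks with terminals, and give a test that consists of one linear system and one semidefiniteness check per terminal. A network assembled from nondegenerate subnetworks that pass the test strictly has a locally exponentially stable synchronization manifold for all gains, even if some of its lines violate the standard condition. The test is also necessary, in the following sense. A nondegenerate subnetwork that fails it is destabilized, whatever its own gains, by a suitable surrounding network that is attached at its terminals or hung from single nodes. The added lines can have any positive phase shift below $\pi/2$ and arbitrarily small phase differences. We also give a closed-form condition for stability and for uniqueness at given winding numbers, and an explicit region of attraction under the standard condition.
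\end{abstract}

\section{Introduction}

On slow timescales, a power network with droop-controlled inverters and constant voltage magnitudes behaves as a first-order Kuramoto-type model \cite{DB12,SDB13}. When the lines are lossless, the linearization is governed by a symmetric Laplacian. The effect of heavily loaded lines, which give negative weights, is then well understood through effective resistances and Kron reduction \cite{ZB14,Chen21}. Necessary and sufficient conditions for lossless grids are also available for much richer device models \cite{Bacic26}.

Line conductances destroy this symmetry by introducing a phase shift $\psi_{ij}$ on each line. Ojo, Laib and Lestas \cite{OLL22} proved that the synchronization manifold through an equilibrium $\delta^*$ is locally asymptotically stable if
\begin{equation}\label{oll}
\max_{\{i,j\}}|\delta^*_i-\delta^*_j|<\pi/2-\max_{\{i,j\}}\psi_{ij},
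\end{equation}
where the maxima run over the lines. Line-by-line forms of \eqref{oll} appear in \cite{Skar80,Balestra19,DJB22}. Such conditions are attractive because they use only local data and hold for all gains. However, they force every Laplacian weight to be positive, so one weak resistive line can make them fail.

Several results allow negative weights. For equal gains and a common phase shift $\psi$, Delabays and Bullo \cite{DB23} obtain the angle bound $\arctan(\lambda_2/(d_{\max}\tan\psi))$, where $\lambda_2$ is the algebraic connectivity and $d_{\max}$ is the largest weighted degree. This exceeds $\pi/2-\psi$ only if $\lambda_2>d_{\max}$, which requires a complete graph. Kastendiek, Niehues and Hellmann \cite{KNH26} use matrix phases. Their conditions for first-order dynamics are sufficient, concern equal gains, and involve spectral quantities of the entire network. Global conditions for signed directed Laplacians are given in \cite{MZ16,Ahm17,Fontan22}, and sufficient decentralized conditions for more detailed grid models in \cite{HL26}. To our knowledge, the weakest local condition that can replace \eqref{oll} has not been identified.

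In this paper we identify it, for nondegenerate subnetworks whose surroundings satisfy the line-by-line condition and are attached at prescribed terminals or hung from single nodes. Theorem~\ref{suff} shows that a finite test on each subnetwork gives stability of the whole network for all gains. The main theorem of \cite{OLL22} is the case in which each subnetwork is one line. Theorem~\ref{nec} shows that a subnetwork that fails the test is unstable in some such surroundings. The reason is that a long chain of lightly loaded lossy lines can act as a one-way link with a pure delay.

Section~\ref{setup} describes the model, and Section~\ref{main} states the results. Section~\ref{example} works out an example and Section~\ref{concl} concludes. All proofs are in the appendices.

\section{Preliminaries and Problem Setup}\label{setup}

We write $\one$ for the vector of ones, $e_i$ for the $i$th unit vector, $\mathbf I$ for the identity matrix and $\jj$ for the imaginary unit. For a vector $x$, let $x_{ij}=x_i-x_j$ and $\osc(x)=\max_i x_i-\min_i x_i$. For a real number $c$, let $c^\pm=\max(\pm c,0)$. Inequalities between vectors or matrices are entrywise. For a quadratic form $Q$, the notation $Q\succeq0$ means that $Q$ is positive semidefinite.

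\subsection{Graph theory}

A network is a finite connected undirected graph, whose edges we call lines. Suppose that each line $\{i,j\}$ has two real weights $w_{ij}$ and $w_{ji}$, and put $w_{ij}=0$ for all other pairs. We define the Laplacian $L$ and the quadratic forms $\Gamma_i$ and $Q_h$ by
\begin{gather*}
(Lx)_i=\sum_j w_{ij}x_{ij},\qquad \Gamma_i(x)=\sum_j w_{ij}x_{ij}^2,\\
Q_h(x)=\sum_i h_i\Gamma_i(x),
\end{gather*}
where $h$ is a real vector indexed by the nodes. If all the weights are nonnegative, the Perron--Frobenius theorem gives a nonzero $v\ge0$ with $v^\top L=0$. If in addition $L$ is irreducible, then $v>0$.

\subsection{Problem setup}

We consider the model of \cite{OLL22},
\[
\dot\delta_i=k_i\varpi_i-k_i\sum_j\big(b_{ij}\sin\delta_{ij}-a_{ij}\cos\delta_{ij}\big),
\]
with gains $k_i>0$ and natural frequencies $\varpi_i\in\mathbb R$. Each line has a lossless weight $b_{ij}=b_{ji}>0$ and a lossy weight $a_{ij}=a_{ji}\ge0$. In terms of the strength $y_{ij}=(a_{ij}^2+b_{ij}^2)^{1/2}$ and the phase shift $\psi_{ij}=\arctan(a_{ij}/b_{ij})$, the model reads
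\begin{equation}\label{model}
\dot\delta_i=k_i\varpi_i-k_i\sum_j y_{ij}\sin(\delta_{ij}-\psi_{ij}).
\end{equation}
Phases are defined modulo $2\pi$, and $|\delta_{ij}|$ refers to the representative in $[-\pi,\pi]$.

A synchronized state is a solution $\delta^*+\Omega t\one$. Replacing $\varpi_i$ by $\varpi_i-\Omega/k_i$ turns it into an equilibrium, so we take $\Omega=0$ unless stated otherwise. The synchronization manifold is $\mathcal Y=\{\delta^*+\theta\one:\theta\in\mathbb R\}$. The Jacobian of \eqref{model} on $\mathcal Y$ is $-KL$, where $K=\diag(k_i)$ and $L$ has the weights
\begin{equation}\label{weights}
w_{ij}=y_{ij}\cos(\delta^*_{ij}-\psi_{ij}).
\end{equation}
We call a line \emph{cohesive} if $|\delta^*_{ij}|+\psi_{ij}<\pi/2$. This holds exactly when $w_{ij}>0$ and $w_{ji}>0$.

We call $\mathcal Y$ \emph{exponentially stable} if there are $C,c>0$ such that every solution starting at a small enough distance $\varepsilon$ from $\mathcal Y$ satisfies $\|\delta(t)-\delta^\dagger\|\le C\varepsilon e^{-ct}$ for some $\delta^\dagger\in\mathcal Y$. We call $\mathcal Y$ \emph{linearly unstable} if $-KL$ has an eigenvalue with positive real part. In that case $\mathcal Y$ is unstable for \eqref{model}, by Lyapunov's indirect method applied to the phase differences.

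\section{Main Results}\label{main}

We first define the subnetworks to be tested, the test, and the ways in which subnetworks are connected.

\begin{defn}[Module]
A module is a network together with its strengths, phase shifts and phases $\delta^*$, and a nonempty set $T$ of nodes called terminals. The other nodes form the interior $I$. The weights \eqref{weights}, the matrix $L$ and the forms $Q_h$ of a module are computed from its own lines only. The module is \emph{regular} if $w_{ij}w_{ji}\ne0$ on every line and the block $L_{II}$ is invertible (or $I$ is empty).
\end{defn}

In a regular module, each terminal $q$ determines a unique vector $h^q$ such that
\begin{equation}\label{hq}
h^q_q=1,\quad h^q=0\text{ on }T\setminus\{q\},\quad (h^q)^\top L=0\text{ on }I.
\end{equation}

\begin{defn}[Admissibility]
A regular module is \emph{admissible} if
\begin{equation}\label{test}
h^q\ge0\quad\text{and}\quad Q_{h^q}\succeq0\qquad\text{for every }q\in T.
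\end{equation}
It is \emph{strictly admissible} if, in addition, $\sum_{q\in T}Q_{h^q}(x)>0$ for every nonconstant $x$.
\end{defn}

\begin{defn}[Assembly]\label{assembly}
A network with phases $\delta^*$ is \emph{assembled} from a family of modules if each of its lines belongs to exactly one module and one of the following holds.
\begin{enumerate}
\item[(i)] Every node that lies in several modules is a terminal of each of them.
\item[(ii)] The network is the union of two networks that are assembled from complementary subfamilies and have exactly one node in common.
\end{enumerate}
\end{defn}

\begin{thrm}[Sufficiency]\label{suff}
Let $\delta^*$ be an equilibrium of \eqref{model} at which the network is assembled from admissible modules. Then there is no choice of gains for which $\mathcal Y$ is linearly unstable. If the modules are strictly admissible, then $\mathcal Y$ is exponentially stable for all gains.
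\end{thrm}

The proof is given in Appendix~\ref{appA}. It also provides a Lyapunov function and a region of attraction.

\begin{rmk}
Take one line $\{i,j\}$ as a module, with both ends as terminals. Then $h^i=e_i$ and $Q_{h^i}(x)=w_{ij}x_{ij}^2$, so the module is strictly admissible exactly when the line is cohesive. Hence Theorem~\ref{suff} contains \cite[Theorem~1]{OLL22}. Modules with interior nodes can have negative weights, as Section~\ref{example} shows.

At the other extreme, take the whole network as a module with one terminal. Then $h^q$ is a left null vector of $L$. Weighting a quadratic Lyapunov function by this vector is a standard device in consensus theory, and we claim no novelty for it. The contribution is the test \eqref{test} for any set of terminals, together with the converse below.
\end{rmk}

\begin{defn}[Completion]
A completion of a module $M$ is a network that contains $M$, with the same phases on $M$, and has the following two properties. All the added lines are cohesive. Each connected component of the graph formed by the added lines meets $M$ either in terminals only or in a single node. The natural frequencies of a completion are those that make its phases an equilibrium.
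\end{defn}

Thus the surrounding grid is connected at the terminals, and any node may also feed a local network of its own. Every completion is assembled from $M$ and single cohesive lines, so Theorem~\ref{suff} applies to it when $M$ is admissible.

\begin{thrm}[Necessity]\label{nec}
Let $M$ be a regular module that is not admissible. Fix any gains at its nodes, any $\psi\in(0,\pi/2)$ and any $\gamma\in(0,\pi/2-\psi)$. Then there are a completion of $M$ and gains at the added nodes for which $\mathcal Y$ is linearly unstable. Every added line can be taken to have phase shift $\psi$ and phase difference at most $\gamma$.

Consequently, a regular module is admissible if and only if none of its completions is linearly unstable for any choice of gains.
\end{thrm}

The proof is given in Appendix~\ref{appB}. The statement is in the spirit of converse passivity theorems \cite{CH88,KvdS18}. Here, however, the destabilizing environment must be built from oscillators of the form \eqref{model} and cohesive lines.

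\begin{rmk}
Fix the lines and terminals of a module. At $\delta^*=0$ the matrix $L$ is symmetric with positive weights, the module is regular, and $\sum_q h^q=\one$. By analyticity in $\delta^*$, for almost all phases the module is regular and $\sum_qQ_{h^q}$ is nonsingular on $\one^\perp$. For almost all phases, therefore, either every completion is exponentially stable for all gains, or some completion is unstable. Which case occurs is decided by \eqref{test}, and knowledge of the gains inside the module does not change the answer.
\end{rmk}

\begin{rmk}
Theorem~\ref{nec} is not a necessary condition for the stability of one fixed network. The completion that it constructs may be large, may use strong lines and high gains, and hangs loops from interior nodes. Tests that use the gains and the entire network, such as those of \cite{DB23,KNH26}, are therefore not special cases of Theorem~\ref{suff}. Theorem~\ref{nec} says that when such a test certifies an inadmissible regular module, the stability is lost in some completion.
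\end{rmk}

Next we give a condition that, like \eqref{oll}, uses only bounds on the phase differences. It needs no decomposition into modules. Recall that the winding number of a cycle is the sum of the representatives of $\delta_{ij}$ along it, divided by $2\pi$.

\begin{prop}\label{closed}
For each line, choose $\gamma_{ij}=\gamma_{ji}\in[0,\pi-\psi_{ij})$ and put $c_{ij}=y_{ij}\cos(\gamma_{ij}+\psi_{ij})$. Put $c_{ij}=0$ for all other pairs, and $d_l=\sum_m y_{lm}$. Suppose that
\begin{equation}\label{detour}
c_{ij}+\frac15\sum_l\frac{c_{il}^+\,c_{lj}^+}{d_l}>0\qquad\text{on every line }\{i,j\}.
\end{equation}
Then, for all gains, every synchronized state with $|\delta^*_{ij}|\le\gamma_{ij}$ on all lines has an exponentially stable synchronization manifold. Two such states with the same winding numbers have the same frequency and differ by a common rotation.
\end{prop}

The proof is given in Appendix~\ref{appC}.

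\begin{rmk}
Condition \eqref{oll} corresponds to $c_{ij}>0$ with a common value of $\gamma_{ij}$. In \eqref{detour}, a line may exceed its own limit if it is backed by detours of two lines. A sufficiently weak line with such a detour may even have a phase shift arbitrarily close to $\pi/2$. Neither the size of the network nor its algebraic connectivity enters. We have not optimized the constant $1/5$. The idea of dominating entries of the wrong sign by two-step paths comes from discrete maximum principles \cite{Lorenz77}.

The uniqueness statement extends \cite[Proposition~1]{OLL22} to noncohesive lines. For this model, it also removes the assumption of small losses from the uniqueness result of \cite{DJB22}, where a wider range of validity was conjectured. For uniqueness of power flows with cohesive lines, see also \cite{Park21}.
\end{rmk}

Finally, when all the lines are cohesive, the unspecified neighbourhood in \cite[Theorem~1]{OLL22} can be made explicit.

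\begin{prop}\label{basin}
Let all lines be cohesive at the equilibrium $\delta^*$, and put $r=\pi-2\max_{\{i,j\}}(|\delta^*_{ij}|+\psi_{ij})$. For all gains, every solution with $\osc(\delta(0)-\delta^*)<r$ for some real representatives converges exponentially to a point of $\mathcal Y$. Already for two oscillators, no radius larger than $r$ is valid for all gains.
\end{prop}

The proof, in Appendix~\ref{appD}, is a standard consensus argument \cite{Moreau04}. For directed networks without phase shifts, a region of the same shape with radius $\pi/2-\max|\delta^*_{ij}|$ is obtained in \cite{SWD26}.

\section{Numerical Example}\label{example}

Consider a triangle with phases $\delta^*=(0,\pi/3,\pi/6)$. The lines $\{1,3\}$ and $\{3,2\}$ have strength $1$ and phase shift $\pi/6$. The line $\{1,2\}$ has strength $2\nu$ and phase shift $\pi/3$. Condition \eqref{oll} fails, since it requires all phase differences to be below $\pi/6$. The weights are
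\[
w_{13}=w_{32}=\tfrac12,\quad w_{31}=w_{23}=1,\quad w_{12}=-\nu,\quad w_{21}=2\nu.
\]
For $T=\{1,2\}$ we find $h^1=(1,0,\frac13)$, $h^2=(0,1,\frac23)$ and
\begin{align*}
Q_{h^1}(x)&=\tfrac56x_{13}^2+\tfrac16x_{32}^2-\nu x_{12}^2,\\
Q_{h^2}(x)&=\tfrac23x_{13}^2+\tfrac43x_{32}^2+2\nu x_{12}^2.
\end{align*}
For given $x_{12}$, the minimum of $\frac56x_{13}^2+\frac16x_{32}^2$ is $\frac5{36}x_{12}^2$. The module is therefore strictly admissible for $\nu\le5/36$ and inadmissible otherwise. For $\nu\le5/36$, any number of such triangles and cohesive lines may be connected at the terminals. Every equilibrium formed in this way has an exponentially stable synchronization manifold for all gains.

Now let $\nu=3/20>5/36$. The vector $\mu=(58,1,20)$ satisfies $\mu^\top L=0$, and
\[
Q_\mu(x)=49x_{13}^2+11x_{32}^2-\tfrac{42}{5}x_{12}^2 .
\]
This form is positive on nonconstant vectors, because $49\cdot11/60>42/5$. By Theorem~\ref{suff} with one terminal, the triangle is stable for all gains, and it remains so when cohesive networks are hung from its nodes. By Theorem~\ref{nec} with $T=\{1,2\}$, it can be destabilized once cohesive lines may also join nodes $1$ and $2$. If the triangle and the added lines were all lossless, this could not happen, since each cohesive line would add a semidefinite term to a symmetric $L$.

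\section{Conclusion}\label{concl}

We have extended the line-by-line stability condition for the lossy Kuramoto-type model to a test on subnetworks with terminals. For regular subnetworks, the test is necessary and sufficient for the absence of linear instability in all completions, and its strict form gives local exponential stability for all gains. We have also obtained a closed-form condition that admits noncohesive lines, and an explicit region of attraction when all lines are cohesive.

\appendices

\section{Proof of Theorem \ref{suff}}\label{appA}

By Lemma~\ref{lyap} in Appendix~\ref{appE}, it suffices to find $\mu>0$ with $\mu^\top L=0$ and $Q_\mu\succeq0$, such that in the strict case $Q_\mu$ vanishes only on constant vectors.

Suppose first that the network is assembled as in Definition~\ref{assembly}(i). Let $T$ be the set of all terminals of all modules. For $q\in T$, define $h^q$ on the whole network as follows. On each module that contains $q$ it is the vector \eqref{hq} of that module, and on every other module it is zero. These prescriptions agree on shared nodes, because shared nodes are terminals.

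Both $L$ and $Q_h$ are sums over the modules, and an interior node lies in only one module. Hence $h^q\ge0$, $Q_{h^q}\succeq0$, and $(h^q)^\top L$ vanishes outside $T$.

For any vector $h$ and any node $p$ with $h_p=0$, we have
\begin{equation}\label{ep}
Q_h(e_p)=\sum_i h_iw_{ip}=-(h^\top L)_p .
\end{equation}
Define $\hat L_{qp}=((h^q)^\top L)_p$ for $q,p\in T$. By \eqref{ep}, the off-diagonal entries of $\hat L$ are nonpositive. Its row sums are zero because $L\one=0$. So $\hat L$ is a Laplacian with nonnegative weights, and there is a nonzero $v\ge0$ with $v^\top\hat L=0$. The vector $\mu=\sum_{q\in T}v_qh^q$ then satisfies
\[
\mu\ge0,\qquad \mu_q=v_q\ \ (q\in T),\qquad \mu^\top L=0,\qquad Q_\mu\succeq0.
\]

We claim that $\mu>0$. Suppose that $\mu_p=0$. By \eqref{ep}, $Q_\mu(e_p)=0$, so $e_p$ lies in the kernel of the semidefinite form $Q_\mu$. For $i\ne p$, the $(i,p)$ entry of the matrix of $Q_\mu$ is $-(\mu_iw_{ip}+\mu_pw_{pi})=-\mu_iw_{ip}$, and it must vanish. By regularity, $\mu_i=0$ at every neighbour $i$ of $p$. Connectedness then gives $\mu=0$, a contradiction.

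In particular $v>0$. If $Q_\mu(x)=0$, then in every module all the forms $Q_{h^q}$ vanish at $x$. In the strict case, $x$ is then constant on each module, and hence constant.

Case (ii) follows by induction. Scale the vectors $\mu$ of the two parts so that they agree at the common node, and let $\mu$ be the resulting vector on the union. Then $\mu^\top L$ and $Q_\mu$ are the sums of the corresponding quantities for the two parts, so all the required properties are inherited. \hfill$\blacksquare$

\section{Proof of Theorem \ref{nec}}\label{appB}

In Steps 1 and 2, the matrices $L$ and $K$ and the forms $\Gamma_p$ are those of $M$. Choose a terminal $q$ at which \eqref{test} fails, and write $h=h^q$.

\emph{Step 1: a candidate mode.} There are a real vector $x$ and numbers $g_p>0$, $p\in I$, such that
\begin{equation}\label{fail}
\tfrac12Q_h(x)+\sum_{p\in I}h_pg_p<0 .
\end{equation}
Indeed, if $h$ has a negative entry, take $x=0$ and make $g$ large at that entry. Otherwise take $x$ with $Q_h(x)<0$ and make $g$ small.

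Since $L_{II}$ is invertible, there is a vector $u$ with $u=0$ on $T$ and $(Lu)_p=\frac12\Gamma_p(x)+g_p$ for $p\in I$. We have $h^\top Lu=0$, because $h^\top L$ vanishes on $I$ and $u$ vanishes on $T$. Hence
\[
(Lu)_q-\tfrac12\Gamma_q(x)=-\tfrac12Q_h(x)-\sum_{p\in I}h_pg_p>0
\]
by \eqref{fail}. Increase $u$ slightly on $T\setminus\{q\}$. We then have
\[
(Lu)_p>\tfrac12\Gamma_p(x)\ \text{ on }I\cup\{q\},\qquad u_p>u_q\ \text{ on }T\setminus\{q\}.
\]
For $\varepsilon>0$, put $z_p=\exp(\jj\varepsilon x_p-\varepsilon^2u_p)$ and
\[
\lambda_p=-\frac{(Lz)_p}{z_p}=\sum_iw_{pi}\Big(\frac{z_i}{z_p}-1\Big).
\]
Taylor expansion gives
\[
\re\lambda_p=\varepsilon^2\big((Lu)_p-\tfrac12\Gamma_p(x)\big)+O(\varepsilon^4).
\]
We fix $\varepsilon$ so small that
\begin{equation}\label{mode}
\re\lambda_p>0\ \text{ on }I\cup\{q\},\qquad |z_p|<|z_q|\ \text{ on }T\setminus\{q\}.
\end{equation}

\emph{Step 2: destabilization by delayed one-way links.} Let $p'=p$ for $p\in I\cup\{q\}$, and $p'=q$ for $p\in T\setminus\{q\}$. Put $Z_p=z_{p'}/z_p$. Choose $\omega>0$ such that $\lambda_p-\jj\omega/k_p\ne0$ for all $p$. For each $p$, consider the ray and the circle
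\[
\{\alpha(\lambda_p-\jj\omega/k_p):\alpha>0\},\qquad\{1-Z_pe^{-\jj\omega\tau}:\tau>0\}.
\]
They cross transversally, by \eqref{mode}. If $p\in I\cup\{q\}$, the circle has centre $1$ and radius $1$, and the ray points into the open right half-plane. If $p\in T\setminus\{q\}$, then $|Z_p|>1$, so the ray starts inside the circle.

By the implicit function theorem, each crossing persists when $\jj\omega$ is replaced by $s_0=\eta+\jj\omega$ with $\eta>0$ small enough. Writing $\beta_p=1/\alpha$, we obtain $\beta_p,\tau_p>0$ such that
\[
\beta_p\big(1-Z_pe^{-s_0\tau_p}\big)=\lambda_p-s_0/k_p\qquad\text{for all }p.
\]
These equations say that $\Delta(s_0)z=0$, where
\[
\Delta(s)=sK^{-1}+L+\sum_p\beta_p\,e_p\big(e_p-e^{-s\tau_p}e_{p'}\big)^\top .
\]
Thus the entire function $\det\Delta$ has a zero with positive real part. It is not identically zero, as is seen by letting $s\to+\infty$.

\emph{Step 3: realization by cohesive lines.} For each node $p$ of $M$, attach the path from $p$ to $p'$ given by Lemma~\ref{chain} in Appendix~\ref{appF}, with parameters $\beta_p$, $\tau_p$ and a common $n$. Different paths use different new nodes. The paths that start at terminals end at $q$, and the path that starts at an interior node is a loop at that node. We therefore obtain a completion of $M$ whose added lines have the required phase shifts and phase differences.

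Let $\tilde L$ be its Laplacian, and let $J\ge0$ be the diagonal matrix of inverse gains, some of which are zero for the moment. By Lemma~\ref{chain}, the Schur complement of $sJ+\tilde L$ on the nodes of $M$ is holomorphic in $\re s>0$. As $n\to\infty$, it converges there to $\Delta(s)$, locally uniformly. By Hurwitz's theorem, for a large fixed $n$ the polynomial $\det(sJ+\tilde L)$ is not identically zero and has a zero with positive real part.

Replace the zero diagonal entries of $J$ by a small positive number. By Hurwitz's theorem again, a zero with positive real part persists. It is an eigenvalue of $-J^{-1}\tilde L$, which is the Jacobian of the completion with finite positive gains. The gains on $M$ have not been changed. This proves the first assertion, and the second follows from it and Theorem~\ref{suff}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{closed}}\label{appC}

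Consider any weights with $c_{ij}\le w_{ij}\le y_{ij}$ on all lines. The weights \eqref{weights} are of this kind whenever $|\delta^*_{ij}|\le\gamma_{ij}$. By \eqref{detour}, the ends of any line with $c_{ij}\le0$ are joined by two lines with positive $c$. So the lines with positive $c$ form a connected spanning subgraph.

Put $D_i=\sum_jw_{ij}^+\in(0,d_i]$, $D=\diag(D_i)$, $P_{ij}=w_{ij}^+/D_i$ and $R_{ij}=w_{ij}^-/D_i$. Then $P$ is stochastic and irreducible, and
\[
D^{-1}L=\mathbf I-P+R-\diag(R\one).
\]
Moreover \eqref{detour} gives $w_{ij}^-\le c_{ij}^-\le\frac15\sum_lw_{il}^+w_{lj}^+/D_l$, that is, $R\le\frac15P^2$.

Let $\theta=7/10$ and $H=(\mathbf I-\theta P)^{-1}=\sum_{n\ge0}\theta^nP^n>0$. From $H=\mathbf I+\theta HP$ we obtain
\[
H(P-\mathbf I)=-\mathbf I+(1-\theta)P+\theta(1-\theta)HP^2 .
\]
Since $\theta(1-\theta)>\frac15$, it follows that
\[
-HD^{-1}L\ \ge\ -\mathbf I+(1-\theta)P .
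\]
The matrix $HD^{-1}L$ has zero row sums, so it is an irreducible Laplacian with nonnegative weights. Let $v>0$ be a left null vector of it, and put $m^\top=v^\top H$ and $\mu=D^{-1}m$. Then $\mu>0$ and $\mu^\top L=0$. Also $m^\top=v^\top+\theta m^\top P$, so $m^\top P\le m^\top/\theta$.

Let $S(x)=\sum_{i,j}m_iP_{ij}x_{ij}^2$, which is positive for nonconstant $x$. Using $x_{ij}^2\le2x_{il}^2+2x_{lj}^2$, we get
\begin{align*}
\sum_{i,j}m_iR_{ij}x_{ij}^2&\le\frac25\sum_{i,l,j}m_iP_{il}P_{lj}\big(x_{il}^2+x_{lj}^2\big)\\
&\le\frac25\Big(1+\frac1\theta\Big)S(x)=\frac{34}{35}S(x).
\end{align*}
Hence $Q_\mu\ge S/35$, and Lemma~\ref{lyap} gives exponential stability.

Now take two synchronized states as in the statement, with frequencies $\Omega,\Omega'$ and with phase differences $\phi_{ij},\phi'_{ij}\in[-\gamma_{ij},\gamma_{ij}]$. Since the winding numbers agree, $\phi'-\phi$ sums to zero along every cycle. So $\phi'_{ij}-\phi_{ij}=x_{ij}$ for some real vector $x$. Subtracting the two sets of equations \eqref{model} gives
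\[
(\Omega'-\Omega)K^{-1}\one=-Lx,
\]
where $L$ now has the weights
\[
w_{ij}=y_{ij}\int_0^1\cos(\phi_{ij}+\sigma x_{ij}-\psi_{ij})\,d\sigma\ \in[c_{ij},y_{ij}].
\]
Let $\mu$ be the vector constructed above for these weights. Multiplying by $\mu^\top$ gives $\Omega'=\Omega$, and so $Lx=0$. By identity \eqref{ident} below, $Q_\mu(x)=0$. Hence $x$ is constant. \hfill$\blacksquare$

\section{Proof of Proposition \ref{basin}}\label{appD}

Let $x=\delta-\delta^*$, and choose $r'$ with $\osc(x(0))<r'<r$. The difference formula for the sine gives $\dot x_i=-k_i\sum_j\tilde w_{ij}(t)x_{ij}$, where
\[
\tilde w_{ij}=y_{ij}\,\frac{\sin(x_{ij}/2)}{x_{ij}/2}\,\cos\Big(\delta^*_{ij}-\psi_{ij}+\frac{x_{ij}}2\Big).
\]
While $\osc(x)\le r'$, these weights stay in a fixed compact subset of $(0,\infty)$ on every line. Then $\max_ix_i$ does not increase and $\min_ix_i$ does not decrease, so $\osc(x)<r'$ for all $t\ge0$.

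Since the graph is connected, the transition matrix of this linear system over any unit time interval is stochastic, with entries bounded below by a fixed positive number. Hence $\osc(x)$ decays exponentially, and the nested intervals $[\min_ix_i,\max_ix_i]$ shrink to a point.

For the last assertion, take two oscillators with $k_1=1$ and $\delta^*_{21}=\gamma\in[0,\pi/2-\psi)$, where $\psi=\psi_{12}$. Then
\[
\dot\delta_{21}=-y_{12}\big(\sin(\delta_{21}+\psi)-\sin(\gamma+\psi)\big)+O(k_2).
\]
At $k_2=0$, the right-hand side has a simple zero at $\delta_{21}=\gamma+r$. This zero persists for small $k_2>0$. It gives a second synchronized state, for which $\osc(x)\to r$ as $k_2\to0$. \hfill$\blacksquare$

\section{Lemma \ref{lyap} and its proof}\label{appE}

\begin{lem}[Weighted Lyapunov function]\label{lyap}
Let $\delta^*$ be an equilibrium of \eqref{model}, and suppose that $\mu>0$, $\mu^\top L=0$ and $Q_\mu\succeq0$. Then $\mathcal Y$ is not linearly unstable for any gains. If $Q_\mu$ vanishes only on constant vectors, then $\mathcal Y$ is exponentially stable for all gains.
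\end{lem}

\begin{proof}
Since $2x_ix_{ij}=x_{ij}^2+x_i^2-x_j^2$ and $\mu^\top L=0$, every real $x$ satisfies
\begin{equation}\label{ident}
2\sum_i\mu_ix_i(Lx)_i=Q_\mu(x).
\end{equation}
Put $m_i=\mu_i/k_i$. If $-KLz=sz$ with $z\ne0$, then \eqref{ident} gives
\[
2\re s\sum_im_i|z_i|^2=-Q_\mu(\re z)-Q_\mu(\operatorname{Im}z)\le0 .
\]
This proves the first assertion.

For the second, let $x=\delta-\delta^*$. By Taylor's theorem, $\dot x=-K(Lx+f(x))$ with $|f_i(x)|\le\frac12\sum_jy_{ij}x_{ij}^2$. Put
\[
\bar x=\frac{m^\top x}{m^\top\one},\qquad \xi=x-\bar x\one,\qquad U=\sum_im_i\xi_i^2 .
\]
Let $\bar Q(x)=\sum_{i,j}\mu_iy_{ij}x_{ij}^2$, and let $\sigma>0$ be the minimum of $Q_\mu/\bar Q$ over nonconstant vectors. Using $m^\top\xi=0$ and \eqref{ident}, we obtain
\[
\dot U=-Q_\mu(\xi)-2\sum_i\mu_i\xi_if_i(x)\le-\big(\sigma-\|\xi\|_\infty\big)\bar Q(\xi).
\]
We have $\|\xi\|_\infty^2\le U/\min_im_i$. Also $\bar Q(\xi)\ge cU$ for some $c>0$, because the graph is connected and $m^\top\xi=0$. Therefore the set $\{U<\sigma^2\min_im_i\}$ is forward invariant, and $U$ decays exponentially in it, at a uniform rate on every smaller sublevel set. Finally, $\dot{\bar x}=-\mu^\top f(x)/m^\top\one=O(U)$, so $\bar x$ converges exponentially as well.
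\end{proof}

\section{Lemma \ref{chain} and its proof}\label{appF}

\begin{lem}[A lossy chain as a delayed one-way link]\label{chain}
Fix $\psi\in(0,\pi/2)$, $\gamma\in(0,\pi/2-\psi)$ and $\beta,\tau>0$. Let $p,p'$ be two nodes with given phases, possibly equal. For all large $n$, there is a path of $3n$ lines from $p$ to $p'$ through new nodes, with nonnegative inverse gains at the new nodes, that has the following properties.
\begin{enumerate}
\item[(a)] Each line has phase shift $\psi$ and phase difference at most $\gamma$.
\item[(b)] Let $L_n$ be the Laplacian of the path, and let $J_n$ be the diagonal matrix of these inverse gains, extended by zero at $p$ and $p'$. For $\re s>0$, the block of $sJ_n+L_n$ on the new nodes is invertible. The Schur complement on $\{p,p'\}$ converges to $\beta e_p(e_p-e^{-s\tau}e_{p'})^\top$ as $n\to\infty$, locally uniformly in $s$.
\end{enumerate}
\end{lem}

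\begin{proof}
Choose real representatives of $\delta^*_p$ and $\delta^*_{p'}$. The path consists of $n$ identical cells of three lines, all of strength $y$. Along each cell the phase drops by
\[
\phi_1=\gamma,\qquad\phi_2=-\frac\gamma2,\qquad\phi_3=-\frac\gamma2+\frac{\delta^*_p-\delta^*_{p'}}n .
\]
The total drop is $\delta^*_p-\delta^*_{p'}$, and (a) holds for large $n$.

By \eqref{weights}, the $l$th line of a cell has forward weight $f_l=y\cos(\phi_l-\psi)>0$ and backward weight $g_l=y\cos(\phi_l+\psi)>0$. Their ratio is $g_l/f_l=e^{-2\chi(\phi_l)}$, where
\[
\chi(\phi)=\operatorname{artanh}(\tan\psi\tan\phi).
\]
The function $\chi$ is odd, and it is strictly convex on $[0,\gamma]$. Hence $\chi(\gamma)>2\chi(\gamma/2)$, and as $n\to\infty$,
\[
\rho:=\frac{g_1g_2g_3}{f_1f_2f_3}\longrightarrow e^{-2\chi(\gamma)+4\chi(\gamma/2)}\in(0,1).
\]

Give inverse gain $0$ to the two inner nodes of each cell. Their $2\times2$ block has determinant $F=f_2f_3+g_1f_3+g_1g_2>0$. Eliminating them replaces the cell by one line with forward weight $f=f_1f_2f_3/F$ and backward weight $\rho f$. Since $f$ is proportional to $y$, we can choose $y$ so that $f(1-\rho)=\beta$.

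Give inverse gain $\beta\tau/n$ to the $n-1$ nodes between consecutive cells. Let $z_0,\dots,z_n$ be the values of a vector at the ends of the cells, with $z_0$ at $p$ and $z_n$ at $p'$. The equations at the nodes $0<l<n$ are
\[
z_{l+1}-(1+\rho+\kappa)z_l+\rho z_{l-1}=0,\qquad\kappa=\frac{(1-\rho)\tau s}{n}.
\]
For $\re s>0$ this system is strictly diagonally dominant, which proves the invertibility in (b).

The characteristic equation is $(\zeta-1)(\zeta-\rho)=\kappa\zeta$. Uniformly for $s$ in compact sets, its roots satisfy
\[
\zeta_+=1+\tau s/n+O(n^{-2}),\qquad\zeta_-=\rho/\zeta_+ .
\]
Thus $\zeta_+^{-n}\to e^{-s\tau}$ and $\zeta_-^{\,n}\to0$. Write $z_l=A\zeta_+^{\,l-n}+B\zeta_-^{\,l}$. For fixed $z_0$ and $z_n$, the boundary conditions give $A\to z_n$ and $B\to z_0-e^{-s\tau}z_n$.

The path contributes to the row of $p$ the term
\begin{align*}
f(z_0-z_1)&=fA\zeta_+^{-n}(1-\zeta_+)+fB(1-\zeta_-)\\
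&\longrightarrow\beta\big(z_0-e^{-s\tau}z_n\big).
\end{align*}
It contributes to the row of $p'$ the term
\[
\rho f(z_n-z_{n-1})=\rho f\big[A(1-\zeta_+^{-1})+B\zeta_-^{\,n-1}(\zeta_--1)\big],
\]
which tends to $0$. If $p=p'$, then $z_0=z_n$ and the two terms are added. All the limits are locally uniform in $s$, which proves (b).
\end{proof}

\end{document}
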